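\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On a One-Moment Proof of the RIP for Bipolar Sensing Matrices from Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wadayama's theorem on the RIP (Restricted Isometry Property) of bipolar sensing matrices built from random binary linear codes is proved from a single moment of the RIP constant. The moment is bounded by counting pairings, and no calculus, entropy estimate or Chernoff bound is needed.
\end{abstract}

\section{Introduction}

In compressed sensing, a small constant in the Restricted Isometry Property (RIP) guarantees that sparse vectors are recovered by $\ell_1$-minimization \cite{CT} \cite{Candes}. Wadayama \cite{Wadayama} showed that the nonzero words of a random binary linear code, written in bipolar form, give a $p\times m$ matrix with this guarantee for sparsity up to a constant times $\sqrt{p/\log_2 m}$. His proof rests on a large deviation estimate for the number of words whose weight is far from $p/2$. The same is true of the later treatments through the Gilbert--Varshamov bound \cite{Cheraghchi} \cite{BMW}, and of the folklore shortcut through Hoeffding's inequality \cite{Hoeffding}.

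This paper proves the theorem, with its stated constant and probability, without such an estimate. We raise the RIP constant to the power $2k$, where $k$ is the designed dimension of the code, and take the ensemble average. With this exponent, both the size $2^k$ of the code and the desired failure probability $2^{-k}$ become factors of two inside a $k$-th power. A rough count and one use of Markov's inequality are then enough.

The ingredients are classical. Bounding a largest character sum by a sum of even powers is the trace method, which Alon and Roichman \cite{AR} applied to random Cayley graphs. Counting pairings is the usual proof of Khintchine's inequality \cite{Khintchine} for even exponents. The closest earlier use of it that we know is by Moore and Russell \cite[Sec.~3]{MR}, for small-bias sets made from Legendre symbols. Our contribution is the short derivation of Wadayama's theorem from these ideas, and every step is written out below.

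\section{Preliminaries}

\subsection{Notation}
We write $\mathbb F_2$ for the binary field and $[1,p]$ for $\{1,\ldots,p\}$. The coordinates of $c\in\mathbb F_2^p$ are $c_1,\ldots,c_p$. A real vector is {\em $s$-sparse} if at most $s$ of its entries are nonzero.

\subsection{Restricted isometry property (RIP)}
Let $\Phi$ be a real $p\times m$ matrix, $m\ge2$, whose columns $\phi_1,\ldots,\phi_m$ have unit $\ell_2$-norm.

\begin{definition}
For a positive integer $s$, the {\em RIP constant} $\delta_s$ is the least $\delta\ge0$ such that
\begin{equation}
\bigl|\,\|\Phi x\|_2^2-\|x\|_2^2\,\bigr|\le\delta\|x\|_2^2
\end{equation}
for all $s$-sparse $x\in\mathbb R^m$. The matrix has the RIP of order $s$ when $\delta_s<1$.
\hfill\qed
\end{definition}

Our target is $\delta_{2S}<\sqrt2-1$, which is Cand\`es' condition \cite{Candes} for $\ell_1$-recovery of all $S$-sparse vectors.

\subsection{Incoherence and the RIP}
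The {\em incoherence} of $\Phi$ is $\mu\defeq\max_{i\ne j}|\phi_i^T\phi_j|$. For $s$-sparse $x$, the Cauchy--Schwarz inequality gives
\begin{align*}
\bigl|\,\|\Phi x\|_2^2-\|x\|_2^2\,\bigr|
&=\Bigl|\sum_{i\ne j}x_ix_j\phi_i^T\phi_j\Bigr|\\
&\le\mu\|x\|_1^2\le s\mu\|x\|_2^2 .
\end{align*}
This is the standard argument (e.g., \cite[Prop.~13]{Cheraghchi}) for
\begin{equation}\label{coherence}
\delta_s\le s\mu .
\end{equation}

\section{Sensing matrices based on random linear codes}

\subsection{Construction of the sensing matrix}
We recall the construction of \cite{Wadayama}. Fix positive integers $p>r$, and put
\begin{equation}
k\defeq p-r,\qquad m\defeq 2^k-1.
\end{equation}
We assume $k\ge2$, so that $m\ge3$. (For $k=1$ the matrix below is a single unit column, which is an exact isometry.) For $H\in\mathbb F_2^{r\times p}$, the code $C(H)\defeq\{c\in\mathbb F_2^p:Hc=0\}$ has dimension at least $k$.

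\begin{definition}
Select $m$ distinct nonzero words of $C(H)$ by any rule. The matrix $\Phi(H)$ has one column
\begin{equation}
\beta(c)\defeq\frac1{\sqrt p}\bigl((-1)^{c_1},\ldots,(-1)^{c_p}\bigr)^T
\end{equation}
for each selected word $c$. Its RIP constants are written $\delta_s(H)$.
\hfill\qed
\end{definition}

Define the {\em bias} of a word $c\in\mathbb F_2^p$ by
\begin{equation}
b(c)\defeq\frac1p\sum_{i=1}^p(-1)^{c_i}.
\end{equation}
Then $\beta(c)^T\beta(c')=b(c+c')$. Two distinct codewords add up to a nonzero codeword, so the incoherence of $\Phi(H)$ equals $|b(c)|$ for some nonzero $c\in C(H)$. Hence (\ref{coherence}) gives
\begin{equation}\label{powersum}
\delta_s(H)^{2k}\le s^{2k}\sum_{c\in C(H)\setminus\{0\}}b(c)^{2k}
\end{equation}
for every $H$, whatever its rank.

\subsection{Analysis based on ensemble average of one power}

The following count takes the place of the large deviation estimate.

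\begin{lemma}\label{pairing}
The bias satisfies
\begin{equation}
2^{-p}\sum_{c\in\mathbb F_2^p}b(c)^{2k}\le\left(\frac kp\right)^k.
\end{equation}
(Proof) Expand the power:
\[
b(c)^{2k}=p^{-2k}\sum_{i_1,\ldots,i_{2k}\in[1,p]}(-1)^{c_{i_1}+\cdots+c_{i_{2k}}}.
\]
If some index occurs an odd number of times in $(i_1,\ldots,i_{2k})$, flipping that bit of $c$ negates the summand, so its average over $c$ is $0$. Otherwise the summand is identically $1$.

Every sequence of the second kind can be filled in by $k$ moves, each of which writes one index into both the leftmost empty position and another empty position. The number of such sequences is therefore at most
\[
p^k(2k-1)(2k-3)\cdots1\le p^kk^k.
\]
The last step is the inequality of arithmetic and geometric means, since the $k$ odd factors have mean $k$. Multiplying by $p^{-2k}$ gives the claim.
\hfill\qed
\end{lemma}

We can now prove \cite[Theorem~1]{Wadayama}. The probability stated there is $1-2^{1-p+r}$, and the version below halves the allowed failure probability.

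\begin{theorem}\label{main}
Let $H$ be uniformly distributed on $\mathbb F_2^{r\times p}$, and let $S$ be a positive integer with
\begin{equation}\label{hypothesis}
S<Z\sqrt{\frac p{\log_2m}},\qquad Z\defeq\frac{\sqrt2-1}{2\sqrt6}.
\end{equation}
Then $\delta_{2S}(H)<\sqrt2-1$ with probability greater than $1-2^{-p+r}$.\\
(Proof) A fixed nonzero word satisfies each of the $r$ independent parity checks with probability $1/2$, so it lies in $C(H)$ with probability $2^{-r}=2^k2^{-p}$. Averaging (\ref{powersum}) and applying Lemma~\ref{pairing}, we get
\begin{equation}\label{moment}
E\bigl[\delta_s(H)^{2k}\bigr]\le s^{2k}2^{k}2^{-p}\sum_{c\ne0}b(c)^{2k}
\le\left(\frac{2ks^2}p\right)^k.
\end{equation}
Put $\theta\defeq\sqrt2-1$. Since $m\ge3$, we have $m^3\ge(m+1)^2=2^{2k}$, that is, $3\log_2m\ge2k$. Thus (\ref{hypothesis}) implies
\begin{equation}\label{weaker}
S^2<\frac{\theta^2p}{24\log_2m}\le\frac{\theta^2p}{16k}.
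\end{equation}
Markov's inequality and (\ref{moment}) with $s=2S$ now yield
\[
\mathrm{Prob}\bigl[\delta_{2S}(H)\ge\theta\bigr]
\le\left(\frac{8kS^2}{\theta^2p}\right)^k<2^{-k}=2^{-p+r},
\]
as required.
\hfill\qed
\end{theorem}

\section{Concluding remarks}

The RIP of $\Phi(H)$ has been derived from the single moment bound (\ref{moment}). The proof in \cite{Wadayama} passes through the average weight distribution, an entropy bound on binomial coefficients, a quadratic bound on the entropy obtained by differentiation, and the assumption $2^{p-r}\ge p$. None of these is needed here.

The shortest earlier route that we know uses Hoeffding's inequality \cite{Hoeffding}, by which at most a fraction $2e^{-p\epsilon^2/2}$ of all words have $|b(c)|\ge\epsilon$. A union bound and (\ref{coherence}) then finish the proof. That route gives a smaller failure probability for large $k$, and it is about as short as ours if the inequality is quoted. However, the inequality carries the main work. Its usual proof introduces an exponential moment with a free parameter $t$, establishes $\cosh t\le e^{t^2/2}$ by power series or calculus, optimizes $t$, and combines two tails. Here that work is replaced by the finite count in Lemma~\ref{pairing}, with no parameter to optimize. The reduction (\ref{coherence}) is common to all these proofs, and (\ref{powersum}) plays the role of the union bound.

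The simplification loses nothing against the original statement. By (\ref{weaker}), the conclusion of Theorem~\ref{main} already holds under the weaker hypothesis
\begin{equation}
S<\frac{\sqrt2-1}{4}\sqrt{\frac p{\log_2(m+1)}}.
\end{equation}
This margin also settles a small point in \cite{Wadayama}, where the theorem is stated with $\log_2m$ but the sufficient condition reached in the proof has $\log_2(m+1)$.

Like every argument through (\ref{coherence}), ours needs a number of rows quadratic in $S$. For codes with a random generator matrix, considerably longer arguments give a dependence that is linear up to logarithmic factors; see \cite{CGV}.

\begin{thebibliography}{10}

\bibitem{CT}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' {\em IEEE Trans. Inform. Theory}, vol.~51, pp.~4203--4215, 2005.

\bibitem{Candes}
E.~J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' {\em C. R. Math. Acad. Sci. Paris}, vol.~346, pp.~589--592, 2008.

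\bibitem{Wadayama}
T.~Wadayama, ``On random construction of a bipolar sensing matrix with compact representation,'' arXiv:0908.0045, 2009.

\bibitem{Cheraghchi}
M.~Cheraghchi, ``Coding-theoretic methods for sparse recovery,'' arXiv:1110.0279, 2011.

\bibitem{BMW}
A.~Barg, A.~Mazumdar, and R.~Wang, ``Random subdictionaries and coherence conditions for sparse signal recovery,'' arXiv:1303.1847, 2013.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{AR}
N.~Alon and Y.~Roichman, ``Random Cayley graphs and expanders,'' {\em Random Structures \& Algorithms}, vol.~5, pp.~271--284, 1994.

\bibitem{Khintchine}
A.~Khintchine, ``\"Uber dyadische Br\"uche,'' {\em Math. Z.}, vol.~18, pp.~109--116, 1923.

\bibitem{MR}
C.~Moore and A.~Russell, ``Optimal $\varepsilon$-biased sets with just a little randomness,'' arXiv:1205.6218, 2012.

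\bibitem{CGV}
M.~Cheraghchi, V.~Guruswami, and A.~Velingker, ``Restricted isometry of Fourier matrices and list decodability of random linear codes,'' arXiv:1207.1140, 2012.

\end{thebibliography}

\end{document}
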